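# An exact stop-loss criterion for the variational principle of optimal reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás, Balbás and Heras characterized optimal reinsurance, under a general risk function and the expected value premium, by a system with an unknown multiplier. This paper determines when stop-loss contracts always solve that system. The risk function is continuous and convex and has the usual translation property, but it need not be law invariant. A stop-loss contract is optimal for every loss and budget if and only if the dual representation is stable under one elementary operation, and this operation then yields the multiplier. On an atomless space the same condition is already necessary for functions of the loss to be always optimal. On such a space, stop-loss contracts also have the same worst-case performance as all functions of the loss together, whether or not the condition holds. A version of the criterion is proved for positive, increasing, convex premium principles. Exact worst-case ratios are computed for three classical risk functions under bounded disagreement about probabilities.

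KEY WORDS. Optimal reinsurance, Variational principle, Stop-loss contract, Law invariance, Convex duality.

A.M.S. CLASSIFICATION SUBJECT. 91G05, 91G70, 90C48.

JEL CLASSIFICATION. G22, D81.

## 1. INTRODUCTION

The Coherent Measures of Artzner *et al.* (1999), and the Deviations and Expectation Bounded Measures of Rockafellar *et al.* (2006), are defined without reference to law invariance. This matters in insurance. A company that uses stress scenarios, several models, or one model different from the reinsurer's may assign different risk levels to two losses with the same distribution under the pricing probability.

The theory of optimal reinsurance goes back to Borch (1960) and Arrow (1963). They found the stop-loss contract optimal under the expected value premium, for the variance and for expected utility respectively. Balbás, Balbás and Heras (2008), henceforth BBH, treated sublinear risk functions without assuming law invariance. Their Variational Principle (Theorem 4 of BBH) says that, if there is no duality gap, a strictly positive retention is optimal exactly when some random multiplier satisfies four conditions. They observed that this system may be hard to solve. They solved it for three risk functions, and a stop-loss contract appeared each time.

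Later work has followed two lines. The first widens the optimality conditions. Kiesel and Rüschendorf (2013) gave subdifferential conditions for convex risk measures and pricing rules, and Balbás *et al.* (2015) allowed for ambiguity. Acciaio *et al.* (2025) and Shyamalkumar and Wang (2026) dealt with several risks. In these works the general conditions remain implicit, and explicit contracts are derived for particular criteria.

The second line widens the optimality of stop-loss contracts. Gollier and Schlesinger (1996) derived it from stochastic dominance, and Cheung *et al.* (2014) proved it for law invariant convex risk measures. The closest results to ours are those of Vergnaud (1997) and Chateauneuf *et al.* (2022), who characterize it by left-monotone risk aversion. Wang *et al.* (2022) and Côté *et al.* (2025) give related characterizations of risk attitudes through contracts. All of these concern law invariant preferences. Chi (2019) allows different beliefs, for a fixed loss, expected utility and incentive compatible indemnities. Strzalecki and Werner (2011) give conditions under which efficient allocations under ambiguity are functions of the aggregate risk.

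This paper joins the two lines. We call *levelling* the operation of cutting a dual variable at some height and putting the removed mass back anywhere below that height. For continuous convex risk functions with the translation property, we prove that a stop-loss contract is optimal for all data if and only if the dual representation is stable under levellings above a height fixed by the loading. In that case the multiplier of the Variational Principle is an explicit levelling of a subgradient. On an atomless space, stability is strictly weaker than law invariance. When it fails there, some loss admits no optimal contract that is a function of the loss. To our knowledge neither the criterion nor this dichotomy has appeared before.

The paper is organized as follows. Section 2 states the problem and defines levellings. Section 3 proves a formula for the worst-case risk of stop-loss contracts (Theorem 4) and deduces the main result (Theorem 5).

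Section 4 compares classes of contracts. On an atomless space, every worst-case guarantee achieved by functions of the loss is achieved by stop-loss contracts, and the dichotomy extends to continuous quasi-convex risk functions. The section also gives the criterion for positive, increasing, convex premium principles.

Section 5 exhibits stable risk measures that are not law invariant. It then returns to the three risk functions of BBH, evaluated under the insurer's own probability. Section 6 concludes.

## 2. PRELIMINARIES AND NOTATIONS

Let $(\Omega,\mathcal F,\mu)$ be a probability space with expectation $E$. Let $p\in[1,\infty)$ and let $q$ be its conjugate exponent. Relations between random variables hold almost surely. We write $\chi_A$ for the indicator of $A$, $a\wedge b$ for the minimum, and $z^+,z^-$ for positive and negative parts. The standard facts of convex analysis used below can be found in Zalinescu (2002).

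Fix a risk function $\rho:L^p\to\mathbb R$ and a loading factor $k\ge1$. The *data* are a loss $y_0\in L^p_+$ and a minimum retained pure premium $S\in[0,E(y_0)]$. As in BBH, the insurer chooses the retained loss $y$ by solving

$$\begin{cases}\text{Min } J(y)=\rho(kE(y)-y)\\ 0\le y\le y_0\\ E(y)\ge S.\end{cases}\tag{1}$$

A contract of the form $y=f(y_0)$, with $f$ Borel, will be called a *treaty*. The *stop-loss* contracts are the treaties $y_0^\alpha=y_0\wedge\alpha$ with $0\le\alpha\le\infty$, so they include full and null reinsurance. Denote by

$$V(y_0,S)\le V_T(y_0,S)\le V_{SL}(y_0,S)$$

the infima of $J$ over feasible contracts, feasible treaties and feasible stop-loss contracts. The map $\alpha\mapsto y_0^\alpha$ is continuous from the compact interval $[0,\infty]$ into $L^p$. Hence $V_{SL}$ is attained whenever $\rho$ is continuous.

**Assumption 1.** Except in Theorem 7, $\rho$ is convex and continuous, and there is $\tilde E\ge0$ such that $\rho(y+c)=\rho(y)-\tilde Ec$ for all $y\in L^p$ and $c\in\mathbb R$. □

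Put

$$R(y)=\rho(-y),\qquad \gamma(z)=\sup_{y\in L^p}\{E(yz)-R(y)\},\qquad \Delta_\rho=\{z\in L^q:\gamma(z)<\infty\}.$$

Then $E(z)=\tilde E$ on $\Delta_\rho$, and

$$R(y)=\max_{z\in\Delta_\rho}\{E(yz)-\gamma(z)\},\qquad J(y)=R(y)-k\tilde EE(y).\tag{2}$$

The maximizers in (2) form the subdifferential $\partial R(y)$. Every risk function admitted by BBH satisfies Assumption 1 and is sublinear. In the sublinear case $\gamma=0$ on $\Delta_\rho$, and $\Delta_\rho$ is the set that BBH denote in the same way.

Given $z\in L^q$ and $\lambda\in\mathbb R$, a *levelling of $z$ at height $\lambda$* is a random variable $\hat z$ such that

$$z\wedge\lambda\le\hat z\le\lambda,\qquad E(\hat z)=E(z).$$

Necessarily $\hat z\in L^q$ and $\lambda\ge E(z)$, and $\hat z=z$ if $z\le\lambda$. We also regard $z$ as its own levelling at height $\infty$. A levelling of the form $\lambda\chi_B+z\chi_{\Omega\setminus B}$ is called an *averaging*, since $\lambda=E(z\mid B)$ when $\mu(B)>0$.

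**Proposition 1.** *Let $z\in L^q$.*

*a) If $\mu(A)>0$, there is a unique real number $\lambda=\lambda_A(z)$ for which*

$$z_A=\lambda\chi_A+(z\wedge\lambda)\chi_{\Omega\setminus A}\tag{3}$$

*has expectation $E(z)$. The variable $z_A$ is a levelling of $z$ at height $\lambda_A(z)$, and*

$$\lambda_A(z)=\max\{E(z\mid B):B\supset A\}.\tag{4}$$

*b) Let $\mu$ be atomless, let $u\in L^p$, and let $\hat z$ be a levelling of $z$ at a finite height $\lambda$. Then some averaging $\tilde z$ of $z$ at height $\lambda$ satisfies $E(u\tilde z)=E(u\hat z)$.*

**Proof.** *a)* The expectation of (3) is continuous and strictly increasing in $\lambda$, and it tends to $\pm\infty$ with $\lambda$. This gives existence and uniqueness. For $B\supset A$ we have $z_A\le\lambda\chi_B+z\chi_{\Omega\setminus B}$, with equality when $B=A\cup\{z>\lambda\}$. Taking expectations gives (4).

*b)* Write $\hat z=z\wedge\lambda+\phi(\lambda-z)^+$ with $0\le\phi\le1$. By Lyapunov's convexity theorem, for any $f_1,f_2\in L^1$ there is an event $H$ with $E(f_i\chi_H)=E(f_i\phi)$, $i=1,2$. Apply this to $f_1=(\lambda-z)^+$ and $f_2=uf_1$, and take $B=H\cup\{z>\lambda\}$. □

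We say that $\rho$ is *$k$-stable* if

$$\gamma(\hat z)\le\gamma(z)\quad\text{for every } z\in\Delta_\rho\text{ and every levelling }\hat z\text{ of }z\text{ at a height }\lambda\ge k\tilde E.\tag{5}$$

For sublinear $\rho$, this says that $\Delta_\rho$ contains these levellings of its elements.

## 3. OPTIMAL REINSURANCE: DUAL BOUNDS AND OPTIMALITY CONDITIONS

The next two lemmas are stated for an arbitrary proper, convex, lower semicontinuous function $F:L^p\to(-\infty,\infty]$, because Section 4 needs this generality. Let $F^*(\zeta)=\sup_y\{E(y\zeta)-F(y)\}$ for $\zeta\in L^q$, and define

$$\hat F(u)=\sup\{E(u\hat\zeta)-F^*(\zeta):\ \hat\zeta\text{ is a levelling of }\zeta\text{ at a height }\tau\in[0,\infty]\}.$$

The function $\hat F$ is lower semicontinuous, and $\hat F\ge F$ by the Fenchel–Moreau theorem.

**Lemma 2.** *Let $(y_0,S)$ be data, and let $u\in L^p$ satisfy $u\le y_0$ and $E(u)\ge S$. Then $F(y_0^\alpha)\le\hat F(u)$ for some feasible stop-loss contract $y_0^\alpha$.*

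**Proof.** If $S=E(y_0)$ then $u=y_0$, and $\alpha=\infty$ works. So assume $S<E(y_0)$ and $\hat F(u)<\infty$. The feasible values of $\alpha$ form an interval $I=[\alpha_0,\infty]$, with $E(y_0^{\alpha_0})=S$ and $\mu(y_0>\alpha_0)>0$. Suppose that the conclusion fails. Then, for every $\alpha\in I$, the convex set

$$Z_\alpha=\{\zeta\in L^q:E(y_0^\alpha\zeta)-F^*(\zeta)>\hat F(u)\}$$

is nonempty.

*Step 1.* We claim that no $\zeta\in Z_\alpha$ has a levelling $\hat\zeta$, at a finite height $\tau\ge0$, with

$$\hat\zeta=\tau\text{ on }\{y_0>\alpha\},\qquad \hat\zeta\le\zeta\text{ on }\{y_0<\alpha\},\qquad \tau(E(y_0^\alpha)-S)=0.\tag{6}$$

Suppose that it has one. If $\alpha=\infty$ then $\hat\zeta=\zeta$. If $\alpha<\infty$ then

$$E(y_0^\alpha\hat\zeta)-E(y_0^\alpha\zeta)=E\big((y_0^\alpha-\alpha)(\hat\zeta-\zeta)\big)\ge0.\tag{7}$$

Moreover,

$$E(u\hat\zeta)-E(y_0^\alpha\hat\zeta)=E\big((u-y_0^\alpha)(\hat\zeta-\tau)\big)+\tau(E(u)-S)\ge0,$$

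because the product vanishes on $\{y_0>\alpha\}$ and both of its factors are nonpositive elsewhere. Thus $E(u\hat\zeta)-F^*(\zeta)>\hat F(u)$, against the definition of $\hat F$.

*Step 2.* Put

$$a(\zeta,\alpha)=E(\zeta^-\chi_{\{y_0>\alpha\}}),\qquad b(\zeta,\alpha)=E(\zeta^-\chi_{\{y_0\ge\alpha\}}),$$

so that $a\le b$. If $E(\zeta^+)=\theta a+(1-\theta)b$ for some $\theta\in[0,1]$, then

$$\hat\zeta=-\zeta^-\big(\chi_{\{y_0<\alpha\}}+\theta\chi_{\{y_0=\alpha\}}\big)$$

is a levelling of $\zeta$ at height $0$ that satisfies (6). By Step 1, every $\zeta\in Z_\alpha$ therefore satisfies exactly one of

$$E(\zeta^+)<a(\zeta,\alpha),\qquad\quad E(\zeta^+)>b(\zeta,\alpha).$$

Both conditions are norm-open in $\zeta$, and $Z_\alpha$ is connected. So all elements of $Z_\alpha$ satisfy the same one. This partitions $I$ into a set $I_-$, where the first holds, and a set $I_+$, where the second holds.

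*Step 3.* For fixed $\zeta$, the function $\alpha\mapsto E(y_0^\alpha\zeta)$ is continuous, $a(\zeta,\cdot)$ is lower semicontinuous, and $b(\zeta,\cdot)$ is upper semicontinuous. Hence $I_-$ and $I_+$ are open in $I$. Since $a(\zeta,\infty)=0$, we have $\infty\in I_+$, and so $I_+=I$.

Take $\zeta\in Z_{\alpha_0}$, $A=\{y_0>\alpha_0\}$ and $B=A\cup\{\zeta>0\}$. Then

$$E(\zeta\chi_B)=E(\zeta^+)-a(\zeta,\alpha_0)>0,$$

so $\lambda_A(\zeta)>0$ by (4). The levelling $\zeta_A$ satisfies (6) at $\alpha_0$, which contradicts Step 1. □

**Lemma 3.** *Let $u\ge0$ be bounded, let $S=E(u)$, and let $m<\hat F(u)$. There is a bounded loss $y_0\ge u$ such that $F(y)>m$ for every stop-loss contract $y$ feasible for $(y_0,S)$. If $\mu$ is atomless, $y_0$ can be chosen so that this holds for every feasible treaty.*

**Proof.** Choose $\zeta$ and a levelling $\hat\zeta$ at a height $\tau\ge0$ with $E(u\hat\zeta)-F^*(\zeta)>m$. If $\tau=\infty$ then $F(u)>m$, and we take $y_0=u$, for which only $u$ is feasible.

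Let $\tau<\infty$. For the first assertion put $B=\{\zeta>\tau\}$. For the second, Proposition 1b lets us assume that $\hat\zeta=\tau\chi_B+\zeta\chi_{\Omega\setminus B}$ for some event $B$. In both cases $\hat\zeta=\tau$ on $B$, and $\zeta\le\hat\zeta\le\tau$ outside $B$. Take a constant $M\ge u$ and set

$$y_0=M\chi_B+u\chi_{\Omega\setminus B}.$$

Every feasible $y$ satisfies $y\le u$ outside $B$, so

$$E(y\hat\zeta)-E(u\hat\zeta)=E\big((y-u)(\hat\zeta-\tau)\big)+\tau(E(y)-S)\ge0.$$

If $y=y_0^\alpha$ and $s=M\wedge\alpha$, then $y\le s$, with equality on $B$. Hence

$$E(y\zeta)-E(y\hat\zeta)=E\big((y-s)(\zeta-\hat\zeta)\big)\ge0.$$

In the second case every treaty $y$ is constant on $B$, and therefore $E(y\zeta)=E(y\hat\zeta)$. Either way,

$$F(y)\ge E(y\zeta)-F^*(\zeta)\ge E(u\hat\zeta)-F^*(\zeta)>m.\qquad\square$$

We now take $F=J$. By (2), $J^*(\zeta)=\gamma(\zeta+k\tilde E)$, so

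$$\hat J(u)=\sup\{E(u\hat z)-\gamma(z)\}-k\tilde EE(u),\tag{8}$$

where the supremum runs over the pairs $(z,\hat z)$ described in (5).

**Theorem 4.** *For all data, $V_{SL}(y_0,S)\le\hat J(u)$ whenever $u\in L^p$, $u\le y_0$ and $E(u)\ge S$. For every bounded $u\ge0$,*

$$\sup_{y_0\ge u}V_{SL}(y_0,E(u))=\hat J(u).\tag{9}$$

*If $\mu$ is atomless, (9) also holds with $V_T$ in place of $V_{SL}$.*

**Proof.** Lemma 2 and $V_T\le V_{SL}$ give the upper bounds. Lemma 3 gives the lower bounds. □

We can now state the main result. For sublinear $\rho$, System (10) below is System (13) of BBH.

**Theorem 5.** (*Variational Principle and its solution*).

*a) The risk function $\rho$ is $k$-stable if and only if (1) has a stop-loss solution for all data. If $\mu$ is atomless, this is also equivalent to $V_T=V$ for all data.*

*b) Let $S<E(y_0)$ and let $y$ be feasible. Suppose that $\rho$ is $k$-stable or that $\mu(y>0)=1$. Then $y$ solves (1) if and only if there are $\tau\ge0$ and $z^*\in\Delta_\rho$ with*

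$$\begin{cases}z^*\in\partial R(y)\\ z^*\le k\tilde E+\tau\\ (k\tilde E+\tau-z^*)(y_0-y)=0\\ \tau(E(y)-S)=0.\end{cases}\tag{10}$$

*c) Let $\rho$ be $k$-stable, let $y_0^\alpha$ be feasible, and suppose that $A=\{y_0>\alpha\}$ has positive probability. Then $y_0^\alpha$ solves (1) if and only if some $z\in\partial R(y_0^\alpha)$ satisfies*

$$\lambda_A(z)\ge k\tilde E,\quad\text{with equality if }E(y_0^\alpha)>S.\tag{11}$$

*For any such $z$, the solutions of (1) are exactly the feasible $y$ that satisfy (10) with*

$$z^*=z_A,\qquad \tau=\lambda_A(z)-k\tilde E.\tag{12}$$

**Proof.** *a)* If $\rho$ is $k$-stable, then (2) and (8) give $\hat J=J$. Theorem 4 yields

$$V_{SL}(y_0,S)\le J(u)\quad\text{whenever }u\le y_0\text{ and }E(u)\ge S.\tag{13}$$

Since $V_{SL}$ is attained, a stop-loss contract solves (1).

Conversely, suppose that $V_{SL}=V$ for all data, or that $\mu$ is atomless and $V_T=V$ for all data. Let $u\ge0$ be bounded. We have $V(y_0,E(u))\le J(u)$ for every $y_0\ge u$, so Theorem 4 gives $\hat J(u)\le J(u)$. By (8), every pair $(z,\hat z)$ as in (5) satisfies

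$$E(u\hat z)-R(u)\le\gamma(z).$$

The left side is continuous in $u$ and does not change when a constant is added to $u$. So the inequality holds for all $u\in L^p$, and $\gamma(\hat z)\le\gamma(z)$.

*b)* If (10) holds, then for every feasible $u$,

$$\begin{aligned}J(u)-J(y)&\ge E\big((z^*-k\tilde E)(u-y)\big)\\&=E\big((k\tilde E+\tau-z^*)(y_0-u)\big)+\tau(E(u)-S)\ \ge\ 0.\end{aligned}\tag{14}$$

Hence $y$ is optimal.

Conversely, let $y$ be optimal. Put $K=\{u\in L^p:u\le y_0\}$ if $\rho$ is $k$-stable, and $K=\{u:0\le u\le y_0\}$ otherwise. In both cases $y$ minimizes $J$ over $\{u\in K:E(u)\ge S\}$, in the first case because of (13).

Since $y_0\in K$ and $E(y_0)>S$, Slater's condition holds for the scalar constraint. So there is $\tau\ge0$, with $\tau(E(y)-S)=0$, such that $y$ minimizes $R(u)-(k\tilde E+\tau)E(u)$ over $K$. As $R$ is continuous, the subdifferential sum rule gives $z^*\in\partial R(y)$ with

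$$E\big((z^*-k\tilde E-\tau)(u-y)\big)\ge0\qquad\text{for all }u\in K.$$

For an arbitrary event $B$, take $u=y-\chi_B$ in the stable case, and $u=y-y\chi_B$ in the other case, where $y>0$. This proves the second line of (10). The choice $u=y_0$ then proves the third.

*c)* Here $S\le E(y_0^\alpha)<E(y_0)$, so *b)* applies. If $y_0^\alpha$ is optimal, its multiplier $z^*$ is at most $k\tilde E+\tau$, with equality on $A$. Hence $\lambda_A(z^*)=k\tilde E+\tau$, and $z=z^*$ satisfies (11).

Now let $z\in\partial R(y_0^\alpha)$ satisfy (11). Stability gives $\gamma(z_A)\le\gamma(z)$, and the computation (7) gives $E(y_0^\alpha z_A)\ge E(y_0^\alpha z)$. Therefore $z_A\in\partial R(y_0^\alpha)$. The other three lines of (10) hold for (12) by construction, so $y_0^\alpha$ is optimal.

Finally, apply (14) with $y=y_0^\alpha$. A feasible $u$ is optimal exactly when both inequalities there are equalities. The first is an equality exactly when $z^*\in\partial R(u)$. The second is an equality exactly when $u$ satisfies the last two lines of (10). □

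**Remark 1.** The case $\mu(y>0)=1$ of *b)* is the principle of BBH without their assumption on the duality gap. That case is a standard Kuhn–Tucker argument (compare Kiesel and Rüschendorf, 2013), and we do not claim it as new. The new statements are *a)*, *c)* and the removal of positivity under stability.

Inequality (14) does not use stability. Hence, if $\mu$ is atomless and $\rho$ is not $k$-stable, there are data for which no feasible treaty satisfies (10). □

**Remark 2.** Suppose that $k\tilde E=\tilde E$, as happens for Deviations and for $k=1$. Then $\lambda_A(z)\ge E(z)=k\tilde E$ automatically. So for stable $\rho$ and $S<E(y_0)$ no search is needed. Choose $\alpha$ with $E(y_0^\alpha)=S$, take any $z\in\partial R(y_0^\alpha)$, and use (12). □

## 4. PARTICULAR REINSURANCE CONTRACTS

When $\rho$ is not stable, one may hope to come closer to the optimum with treaties tailored to $\rho$ and to the loss. The next theorem shows that, on an atomless space, this never improves the worst case.

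**Theorem 6.** *Let $\mu$ be atomless and let $\varphi:\mathbb R\to\mathbb R$ be continuous and nondecreasing. The following are equivalent:*

*a) $V_T\le\varphi(V)$ for all data.*

*b) $V_{SL}\le\varphi(V)$ for all data.*

*c) $\hat J(u)\le\varphi(J(u))$ for all $u\in L^p_+$.*

**Proof.** The value $V$ is finite by (2), and *b)* clearly implies *a)*. If *a)* holds, Theorem 4 and $V(y_0,E(u))\le J(u)$ give *c)* for bounded $u$. The general case follows by applying this to $u\wedge n$, because $\hat J$ is lower semicontinuous. If *c)* holds, Theorem 4 gives $V_{SL}\le\varphi(J(u))$ for every feasible $u$, and a minimizing sequence gives *b)*. □

**Remark 3.** Let $\mu$ be atomless and $\rho$ sublinear, with $\tilde E\in\Delta_\rho$ and $k\tilde E=\tilde E$. Then $J\ge0$ is the support function of $D_\rho=\Delta_\rho-\tilde E$, a weak\* compact convex set of variables with mean zero. Let $C(\rho)$ be the infimum of the numbers $C\ge1$ such that $V_{SL}\le CV$ for all data.

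Take $\varphi(t)=Ct$ in Theorem 6. First, $C(\rho)$ is unchanged if $V_{SL}$ is replaced by $V_T$. Second, inequality *c)* extends to $L^p$ by translation and density. Hence

$$C(\rho)=\inf\{C\ge1:\text{ every levelling of an element of }D_\rho\text{ lies in }CD_\rho\}.\tag{15}$$

By Proposition 1b, it is enough to test averagings in (15). □

The dichotomy of Theorem 5a needs no translation property, and it needs convexity only of the sublevel sets.

**Theorem 7.** *Let $\mu$ be atomless and let $\rho:L^p\to\mathbb R$ be continuous and quasi-convex. If $V_T=V$ for all data, then (1) has a stop-loss solution for all data.*

**Proof.** Let $u$ be feasible for $(y_0,S)$ and put $u_n=u\wedge n$. Let $F_n$ equal $0$ on the nonempty closed convex set $\{J\le J(u_n)+1/n\}$, and $+\infty$ elsewhere.

If $\hat F_n(u_n)>0$, Lemma 3 with $m=0$ gives data for which $u_n$ is feasible and $V_T\ge J(u_n)+1/n$. This contradicts the hypothesis. So $\hat F_n(u_n)\le0$, and Lemma 2, applied to $(y_0,E(u_n))$, gives $\alpha_n$ with

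$$E(y_0^{\alpha_n})\ge E(u_n),\qquad J(y_0^{\alpha_n})\le J(u_n)+1/n.$$

A cluster point $\alpha\in[0,\infty]$ of $(\alpha_n)$ satisfies $E(y_0^\alpha)\ge S$ and $J(y_0^\alpha)\le J(u)$. Thus $V_{SL}=V$, and $V_{SL}$ is attained. □

We return to Assumption 1 and consider nonlinear premiums.

**Assumption 2.** For the rest of this section the premium principle $\pi:L^p\to\mathbb R$ is convex, continuous and nondecreasing, with $\pi(0)=0$ and $\pi(x)>0$ for $x\in L^p_+\setminus\{0\}$. □

Call $y_0^\alpha$ *efficient* if $R(y_0^\alpha)\le R(y)$ whenever $0\le y\le y_0$ and $\pi(y_0-y)\le\pi(y_0-y_0^\alpha)$. By continuity, every contract has the same premium as some stop-loss contract. So if all stop-loss contracts are efficient, one of them minimizes $\rho(-y-\pi(y_0-y))$ under any nonnegative bound on the premium.

Let $x\in L^p_+\setminus\{0\}$ and $A=\{x>0\}$. The set $\partial\pi(x)\subset L^q_+$ is nonempty, convex and weak\* compact. The directional derivative of $\pi$ is $\pi'(x;h)=\max\{E(wh):w\in\partial\pi(x)\}$. Each such $w$ satisfies $E(wx)\ge\pi(x)>0$, so $\pi'(x;\chi_A)>0$. For $z\in\Delta_\rho$ and $w\in\partial\pi(x)$ we may therefore define

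$$\lambda=\sup_{\chi_A\le\phi\le1}\frac{E(z\phi)}{\pi'(x;\phi)}\in[0,\infty),\qquad z^w=\lambda w\chi_A+(z\wedge\lambda w)\chi_{\Omega\setminus A}.\tag{16}$$

For the expected value premium, $z^w$ is the levelling $z_A$.

**Theorem 8.** *Every stop-loss contract of every loss is efficient if and only if, for all $x\in L^p_+\setminus\{0\}$ and $z\in\Delta_\rho$, some $w\in\partial\pi(x)$ satisfies $\gamma(z^w)\le\gamma(z)$.*

**Proof.** *Sufficiency.* Let $x=y_0-y_0^\alpha$, and let $0\le y\le y_0$ satisfy $\pi(y_0-y)\le\pi(x)$. If $x=0$ then $y=y_0=y_0^\alpha$. Otherwise take $z\in\partial R(y_0^\alpha)$ and the corresponding $w$.

Since $z^w\in\Delta_\rho$, we have $E(z^w)=E(z)$. As in (7), this gives $E(y_0^\alpha z^w)\ge E(y_0^\alpha z)$, so $z^w\in\partial R(y_0^\alpha)$. On $A$ we have $z^w=\lambda w$. Outside $A$ we have $z^w\le\lambda w$ and $y\le y_0^\alpha$. Therefore

$$R(y)-R(y_0^\alpha)\ge E\big(z^w(y-y_0^\alpha)\big)\ge\lambda E\big(w(y-y_0^\alpha)\big)\ge\lambda\big(\pi(x)-\pi(y_0-y)\big)\ge0.$$

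*Necessity.* Fix $x$ and $z$. Call a pair $(v,h)\in L^p_+\times L^p_+$ admissible if $v=0$ on $A$. We first prove that every admissible pair satisfies

$$R(-v-h)+E(zv)+\lambda\pi'(x;h)\ge-\gamma(z).\tag{17}$$

By continuity we may take $v$ and $h$ bounded. Let $\delta>0$. The function $t\mapsto\pi'(x;(t-v)^+)$ is continuous on $[0,\infty)$, vanishes at $0$, and is at least $t\pi'(x;\chi_A)$. So there is $t>0$ such that $\bar h=(t-v)^+$ satisfies

$$\pi'(x;\bar h)=\pi'(x;h)+\delta.$$

Choose $\varepsilon\in(0,1)$ so small that $\pi(x+\varepsilon h)\le\pi(x+\varepsilon\bar h)$. Choose a constant $M$ so large that

$$y_1=M-v-\bar h\ge0,\qquad y_2=M-v-h\ge0.$$

Then $y_1\le M-t$, with equality wherever $x+\varepsilon\bar h>0$. Hence $y_1$ is the stop-loss contract with $\alpha=M-t$ for the loss $y_0=y_1+x+\varepsilon\bar h$.

The contract $(1-\varepsilon)y_1+\varepsilon y_2$ cedes $x+\varepsilon h$, so its premium is no larger. Efficiency and convexity give $R(y_1)\le(1-\varepsilon)R(y_1)+\varepsilon R(y_2)$, that is, $R(y_1)\le R(y_2)$. Removing the constant $M$, we get

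$$R(-v-h)\ge R(-v-\bar h)\ge-E(zv)-E(z\bar h)-\gamma(z).$$

Since $\chi_A\le\bar h/t\le1$, (16) gives $E(z\bar h)\le\lambda\pi'(x;h)+\lambda\delta$. Letting $\delta\to0$ proves (17).

Now define

$$G(u)=\inf\{R(u-v-h)+E(zv)+\lambda\pi'(x;h):(v,h)\text{ admissible}\}.$$

This function is convex, $G\le R$, and $G(0)\ge-\gamma(z)$. It is therefore finite and continuous, and it has a subgradient $z^*\in L^q$ at $0$. With $u=y+v+h$, the subgradient inequality gives

$$R(y)-E(yz^*)+E\big((z-z^*)v\big)+\lambda\pi'(x;h)-E(z^*h)\ge-\gamma(z)$$

for all $y\in L^p$ and all admissible $(v,h)$.

Taking $v=h=0$ shows that $\gamma(z^*)\le\gamma(z)$, so $E(z^*)=E(z)$. Scaling $v$ shows that $z^*\le z$ outside $A$. Scaling $h$ shows that $E(z^*h)\le\lambda\pi'(x;h)$ for all $h\ge0$. By separation, $z^*$ lies in the weak\* closed convex set $\lambda\partial\pi(x)-L^q_+$. Thus $z^*\le\lambda w$ for some $w\in\partial\pi(x)$, and hence $z^*\le z^w$.

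For $\chi_A\le\phi\le1$ we have $z^w\le\phi\lambda w+(1-\phi)z$, so

$$E(z^w)-E(z)\le\lambda\pi'(x;\phi)-E(z\phi).$$

By (16) and the bound $\pi'(x;\phi)\le\pi'(x;1)$, the right side has infimum $0$. Hence $E(z^w)\le E(z^*)$, which forces $z^w=z^*$. □

## 5. PARTICULAR RISK FUNCTIONS

Throughout this section $\mu$ is atomless. A law invariant, continuous, convex risk function is not increased by conditional expectations (see Dana, 2005). Replacing $y$ by $E(y\mid y_0)$ then shows that $V_T=V$, and Theorem 5a recovers the known optimality of stop-loss contracts.

Cherny and Grigoriev (2007) proved that monotonicity under all conditional expectations forces a continuous function to be law invariant. Stability is a weaker relative of that property. It involves averaging $z$ over $B$ only when $z\le E(z\mid B)$ outside $B$. The following example shows that it is strictly weaker.

**Proposition 9.** *Let $0<\mu_0<1$, and let $\ell$ be any random variable with $0\le\ell\le1$. The coherent risk measure on $L^1$ with*

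$$\Delta_\rho=\{z\in L^\infty:\ \ell\le z\le1/\mu_0,\ E(z)=1\}$$

*is $k$-stable for every $k\ge1$. It is not law invariant if $\ell=\chi_H$ with $0<\mu(H)\le\min\{1/2,1-\mu_0\}$.*

**Proof.** Let $\hat z$ be a levelling of $z\in\Delta_\rho$ at a height $\lambda\ge1$. If $\lambda\ge1/\mu_0$ then $\hat z=z$. Otherwise $\ell\le z\wedge\lambda\le\hat z\le1/\mu_0$. This proves stability.

For $\ell=\chi_H$ we have $\rho(\chi_H)=-\mu(H)$. Let $H'$ be disjoint from $H$ with $\mu(H')=\mu(H)$. Then $\chi_{\Omega\setminus H'}/(1-\mu(H'))\in\Delta_\rho$, so $\rho(\chi_{H'})=0$. □

Suppose next that the reinsurer prices under $\mu$, while the insurer measures risk under a probability $Q$ with density $g$. Assume that

$$g_1=\operatorname{ess\,inf}g>0,\qquad g_2=\operatorname{ess\,sup}g<\infty,$$

and put $r=g_2/g_1$. The constant of Remark 3 can then be computed exactly.

**Theorem 10.** *a) If $p=2$ and $\rho$ is the Standard Deviation under $Q$, then*

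$$C(\rho)=\frac{1+r}{2\sqrt r}.$$

*b) If $p=1$ and $\rho(y)=E_Q|y-E_Q(y)|$, then $C(\rho)=r$.*

*c) If $p=1$, $k=1$, $0<\mu_0<g_1$, and $\rho$ is the Conditional Value at Risk under $Q$ with tail probability $\mu_0$, then*

$$C(\rho)=\frac{g_2-\mu_0}{g_1-\mu_0}.$$

**Proof.** We use (15). The dual sets are those of formulas (24), (25) and (32) of BBH, written under $Q$ and multiplied by $g$.

For the lower bounds, let $\eta>0$ and $B=B_1\cup B_2$, where $B_1\subset\{g\le g_1+\eta\}$ and $B_2\subset\{g\ge g_2-\eta\}$ are disjoint. As $\mu$ is atomless, their probabilities may be any sufficiently small positive numbers. If $\zeta$ is positive on $B$ and negative elsewhere, then $\tilde\zeta=E(\zeta\mid B)\chi_B+\zeta\chi_{\Omega\setminus B}$ is an averaging of $\zeta$.

*a)* Here $D_\rho=\{\zeta:E(\zeta)=0,\ E(\zeta^2/g)\le1\}$. Put $\kappa=(1+r)^2/(4r)$. For any event $H$ of positive probability, Kantorovich's inequality states that

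$$E(g\mid H)\,E(1/g\mid H)\le\kappa.$$

It follows from $g+g_1g_2/g\le g_1+g_2$ and the inequality between arithmetic and geometric means. Together with the Cauchy–Schwarz inequality, it gives

$$E(\zeta\mid H)^2E(1/g\mid H)\le E(\zeta^2/g\mid H)\,E(g\mid H)\,E(1/g\mid H)\le\kappa E(\zeta^2/g\mid H).$$

So an averaging multiplies $E(\zeta^2/g)$ by at most $\kappa$, and $C(\rho)\le\sqrt\kappa$.

For the reverse inequality take $\zeta=g(\chi_B-Q(B))$. Then $E(\zeta^2/g)=Q(B)(1-Q(B))$ and

$$\frac{E(\tilde\zeta^2/g)}{E(\zeta^2/g)}\ge(1-Q(B))\,E(g\mid B)\,E(1/g\mid B).$$

The right side tends to $\kappa$ when $\mu(B_1)=\mu(B_2)\to0$ and $\eta\to0$.

*b)* Here $D_\rho=\{\zeta:E(\zeta)=0,\ \operatorname{osc}(\zeta/g)\le2\}$, where $\operatorname{osc}$ is the essential supremum minus the essential infimum. Every levelling of a bounded $\zeta$ with mean zero satisfies

$$\zeta\wedge0\le\hat\zeta\le\operatorname{ess\,sup}\zeta.\tag{18}$$

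Hence $\operatorname{ess\,inf}(\zeta/g)\le\hat\zeta/g\le r\operatorname{ess\,sup}(\zeta/g)$. The lower bound is nonpositive, so $\operatorname{osc}(\hat\zeta/g)\le r\operatorname{osc}(\zeta/g)$ and $C(\rho)\le r$.

For the variable $\zeta$ used in *a)*, we have $\operatorname{osc}(\zeta/g)=1$ and

$$\operatorname{osc}(\tilde\zeta/g)\ge\frac{(1-Q(B))\,E(g\mid B)}{g_1+\eta}.$$

The right side tends to $r$ when $\eta$, $\mu(B)$ and $\mu(B_1)/\mu(B_2)$ tend to $0$.

*c)* Here $D_\rho=\{\zeta:E(\zeta)=0,\ -1\le\zeta\le h\}$ with $h=g/\mu_0-1$. Put $C_0=(g_2-\mu_0)/(g_1-\mu_0)$. By (18), every levelling of an element of $D_\rho$ satisfies $-1\le\hat\zeta\le C_0h$. So $C(\rho)\le C_0$.

For the reverse inequality, let $\zeta$ equal $h$ on $B$ and a negative constant elsewhere, with $E(\zeta)=0$. Then $\zeta\in D_\rho$ when $\mu(B)$ is small. If $\tilde\zeta\in CD_\rho$, then $E(h\mid B)\le Ch$ on $B_1$. Passing to the same limit as in *b)* gives $C\ge C_0$. □

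**Remark 4.** For $Q=\mu$ all three constants equal $1$, in agreement with Theorems 11–13 of BBH. Part *a)* is a sharp form of Borch's theorem under different beliefs, and its constant exceeds $1$ only to second order in $r-1$. For $r=2$, the best stop-loss contract exceeds the minimal Standard Deviation by at most $6.1\%$, whatever the data. □

## 6. CONCLUSIONS

For continuous convex risk functions with the translation property, and under the expected value premium, stability under levelling is exactly the condition that makes stop-loss contracts always optimal. It also provides the multiplier of the Variational Principle, and it has a counterpart for positive, increasing, convex premiums.

On an atomless space the stable class strictly contains the law invariant one. Outside it, no family of treaties is optimal for all data, and stop-loss contracts still achieve the best worst-case guarantee among treaties. For an unstable risk function our results give this guarantee, but they do not give the optimal contract for an individual loss. Risk functions that are not quasi-convex, such as the Value at Risk, are not covered.

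#### REFERENCES

[1] Acciaio, B., H. Albrecher and B. García Flores, 2025. "Optimal reinsurance from an optimal transport perspective". arXiv:2312.06811.

[2] Arrow, K.J., 1963. "Uncertainty and the welfare economics of medical care". *American Economic Review*, 53, 941-973.

[3] Artzner, P., F. Delbaen, J.M. Eber and D. Heath, 1999. "Coherent measures of risk". *Mathematical Finance*, 9, 203-228.

[4] Balbás, A., B. Balbás, R. Balbás and A. Heras, 2015. "Optimal reinsurance under risk and uncertainty". *Insurance: Mathematics and Economics*, 60, 61-74.

[5] Balbás, A., B. Balbás and A. Heras, 2008. "Optimal reinsurance with general risk functions". Technical Report 3/08, Concordia University. Journal version: *Insurance: Mathematics and Economics*, 44 (2009), 374-384. Numbering refers to the report.

[6] Borch, K., 1960. "An attempt to determine the optimum amount of stop loss reinsurance". *Transactions of the 16th International Congress of Actuaries*, I, 597-610.

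[7] Chateauneuf, A., M. Cohen and M. Mostoufi, 2022. "Optimality of deductible: a characterization, with application to Yaari's dual theory". *Theory and Decision*, 92, 569-580.

[8] Cherny, A.S. and P.G. Grigoriev, 2007. "Dilatation monotone risk measures are law invariant". *Finance and Stochastics*, 11, 291-298.

[9] Cheung, K.C., K.C.J. Sung, S.C.P. Yam and S.P. Yung, 2014. "Optimal reinsurance under general law-invariant risk measures". *Scandinavian Actuarial Journal*, 2014, 72-91.

[10] Chi, Y., 2019. "On the optimality of a straight deductible under belief heterogeneity". *ASTIN Bulletin*, 49, 243-262.

[11] Côté, B., R. Wang and Q. Wu, 2025. "Risk-insurance parity". arXiv:2512.09208.

[12] Dana, R.A., 2005. "A representation result for concave Schur concave functions". *Mathematical Finance*, 15, 613-634.

[13] Gollier, C. and H. Schlesinger, 1996. "Arrow's theorem on the optimality of deductibles: a stochastic dominance approach". *Economic Theory*, 7, 359-363.

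[14] Kiesel, S. and L. Rüschendorf, 2013. "On the optimal reinsurance problem". *Applicationes Mathematicae*, 40, 259-280.

[15] Rockafellar, R.T., S. Uryasev and M. Zabarankin, 2006. "Generalized deviations in risk analysis". *Finance and Stochastics*, 10, 51-74.

[16] Shyamalkumar, N.D. and T. Wang, 2026. "On a class of optimal reinsurance problems". arXiv:2603.00813.

[17] Strzalecki, T. and J. Werner, 2011. "Efficient allocations under ambiguity". *Journal of Economic Theory*, 146, 1173-1194.

[18] Vergnaud, J.C., 1997. "Analysis of risk in a non-expected utility framework and application to the optimality of the deductible". *Revue Finance*, 18, 155-167.

[19] Wang, Q., R. Wang and R. Zitikis, 2022. "Risk measures induced by efficient insurance contracts". *Insurance: Mathematics and Economics*, 103, 56-65.

[20] Zalinescu, C., 2002. *Convex analysis in general vector spaces*. World Scientific.
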